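# Learning Sparse Character Models from Token IDs: Hard under Noisy Parity, Polynomial Once Token Lengths Are Known

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimally trained tokenized language model can be converted exactly into a token-free one. Training, however, sees only token IDs and not their spelling. We ask whether the equivalence survives when training must be efficient. Our benchmark is the best $w$-sparse character model, which predicts each of the $n$ characters of a document from at most $w$ earlier ones, with $w$ and the alphabet fixed. It can be matched from $O(\log n)$ documents given the characters, and from $O(V\log V+\log n)$ documents given $V$ token IDs and unlimited time. Assuming that learning parity with noise (LPN) and its sparse variant are hard, we construct text on which a 3-sparse model has arbitrarily small loss, while every polynomial-time learner that sees only randomly assigned IDs pays almost one bit per character. We then prove, unconditionally, that revealing the length of each token removes this barrier. For every source and every maximum prefix or byte-pair tokenizer, a polynomial-time algorithm matches the benchmark from $V^{(w+1)/2}(n\log V)^{O(1)}$ documents. Under sparse LPN, the exponent $(w+1)/2$ is optimal for every $w\ge2$.

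## 1. Introduction

Tokenized language models (LMs) have well-known weaknesses in spelling, counting and arithmetic. It is unclear whether these come from tokenization itself or from imperfect training. Phan et al. (2024) raised this question and proved that tokenized and token-free LMs are statistically equivalent. For maximum prefix encoding (MPE) and byte-pair encoding (BPE), they recover the exact character distribution from an optimal tokenized LM. They read this as evidence that LMs absorb character-level information from tokenized text.

Their theorem starts from a model that is already optimal, and their algorithms look up the spelling of every token. Training has no such table. It receives integers, and must discover any rule about characters through them. Later work has made the conversion faster and more general (Appendix A), but also starts from a trained model. This leaves open whether a distribution that is easy to learn from characters remains easy to learn from tokens.

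We answer this question for sparse character models, in which each character depends on at most $w$ earlier ones. The class contains Markov chains of order $w$, as well as long-range rules such as copying and short checksums. The table shows how many documents are needed to come within a fixed $\varepsilon$ per character of the best such model.

| Learner sees | Time | Documents |
|---|---|---|
| Characters | polynomial | $O(\log n)$ |
| IDs | unlimited | $O(V\log V+\log n)$ |
| IDs | polynomial | no polynomial number suffices for $w\ge3$ (conditional) |
| IDs and token lengths | polynomial | $V^{(w+1)/2}(n\log V)^{O(1)}$, with optimal exponent for $w\ge2$ (conditional) |

The first two rows follow from standard arguments. Our contributions are the last two.

- Under noisy parity assumptions, tokenization can raise the loss of every efficient learner from almost zero to almost one bit per character (Theorem 2.3). The cause is that an ID hides how far its token advances the text.
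- Token lengths restore polynomial-time learning for every source and every MPE or BPE tokenizer, without any spelling (Theorem 3.1).
- Under sparse LPN, the dependence of our algorithm on the vocabulary size has the optimal exponent (Theorem 4.1).

## 2. Problem Setup

### 2.1. Notations and Setup

**String Notations.** The alphabet $\mathcal A$ has a fixed size $q\ge2$. A *source* is any distribution $P$ on documents $x\in\mathcal A^n$. Logarithms are natural, and $H$ is the binary entropy function. A model is *$w$-sparse* if it has the form
$$R(x)=\prod_{i=1}^n R_i(x_i\mid x_{S_i}),\qquad S_i\subseteq\{1,\dots,i-1\},\quad |S_i|\le w .$$
We call $S_i$ the parents of position $i$, and set
$$\mathrm{opt}_w(P)=\inf_{R\ w\text{-sparse}}\ \tfrac1n\,\mathbb E_{x\sim P}[-\log R(x)].$$
Constants in $O(\cdot)$ may depend on $q$, $w$ and the accuracy $\varepsilon\in(0,1)$.

**Tokenization Setting.** The vocabulary $\mathcal V\supseteq\mathcal A$ has at most $V$ tokens. MPE repeatedly takes the longest token that matches the remaining text. BPE applies an ordered list of merges, one for each new token, each in a left-to-right pass. In either case the text may first be split after every space. An injection $\iota:\mathcal V\to[V]$ assigns the IDs, and $\mathrm{ids}(x)$ is the ID sequence of $\mathrm{encode}(x)$.

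**Tokenized LMs.** A learner receives $n$, $V$ and the ID sequences of independent documents from $P$. It outputs a model $Q$ on ID sequences, of total mass at most one. Its loss per character is
$$L(Q)=\tfrac1n\,\mathbb E_{x\sim P}[-\log Q(\mathrm{ids}(x))].$$
The learner is *efficient* if training and evaluating $Q$ take time polynomial in $n$ and $V$.

**Definition 2.1.** A *blind* learner receives nothing else. A *length-aware* learner is also told the number of characters in the token behind each ID.

Our upper bounds hold for every $\iota$. Our lower bounds hold on average over a uniformly random $\iota$, even for non-uniform learners that know the source and the tokenizer. If a training procedure treats IDs symmetrically, its expected loss does not depend on $\iota$, so the lower bounds then hold for every assignment. Ordinary gradient training from i.i.d. embedding rows is such a procedure.

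### 2.2. The Learning Barrier

We first record that hiding the spelling costs little when time is unlimited.

**Proposition 2.2.** *For every source, expected loss $\mathrm{opt}_w(P)+\varepsilon$ is achieved*

1. *from $O(\log 2n)$ documents in polynomial time, by a learner that sees the characters;*
2. *from $O(V\log V+\log n)$ documents, for every MPE or BPE tokenizer, by a blind learner with unlimited time.*

*Proof.* See Appendix B.

Our lower bounds use two conjectures from cryptography. Below, $s$ is a uniform vector over $\mathbb F_2$, and the noise bits $e$ are independent $\mathrm{Bernoulli}(\eta)$ for an arbitrary constant $\eta\in(0,1/2)$. *Pseudorandom* means that polynomial-size circuits have negligible advantage in distinguishing from uniform.

**Assumption 1** (LPN; Blum et al., 1993). Polynomially many pairs $(\alpha,\langle\alpha,s\rangle+e)$, with independent uniform $\alpha\in\mathbb F_2^k$, are pseudorandom.

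**Assumption 2** (Sparse LPN; after Alekhnovich, 2003, and Applebaum et al., 2017). Fix $r\ge3$ and $\delta>0$, and let $m\le\lambda^{r/2-\delta}$. Draw $G\in\mathbb F_2^{m\times\lambda}$ with independent rows, each the sum of $r$ independent uniform unit vectors. There are sets of *good* matrices, of probability $1-o(1)$, such that $Gs+e$ is pseudorandom for every sequence of good matrices.

**Example.** Write `_` for a space. Suppose that each word of these two strings is a token:

```
0101b_010101a_01010101b_
0101cb_010101a_0101010c_
```

Both strings have 24 characters. The ninth character is `0` in the first and `1` in the second, although it lies in the same token in both. Its value is determined by the length of the preceding word. The last word compensates, so the total length reveals nothing. With many such pairs of words, a single character becomes the parity of many hidden lengths.

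A *word* is a maximal run of non-space characters together with the space that follows it, if any. A tokenizer is *word-level* for a source if it encodes every word of that source as one token. Both MPE and BPE provide such tokenizers (Lemma B.2). In particular, one is obtained by training BPE with splitting at spaces until no pair is left.

**Theorem 2.3** (Learning Barrier). *The following hold for families of sources over six characters with word-level tokenizers. The families are indexed by $k\to\infty$, and $n$ and $V$ are polynomial in $k$.*

1. *Under Assumption 1, for every $\eta\in(0,1/2)$ there are 2-sparse sources whose last character equals a fixed earlier character with probability $1-\eta$. No efficient blind learner predicts the last token from the preceding ones with probability non-negligibly above $1/2$.*
2. *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are sources with $\mathrm{opt}_3(P)\le\varepsilon$ on which every efficient blind learner has expected loss at least $\log2-o(1)$.*

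*Proof.* See Appendix C.

**Remark 1.** In part 2, almost all characters are bits, so $\log 2$ is the cost of guessing them. The bound covers every architecture and optimizer, and any polynomial amount of data. It persists if the learner is told every token's length up to an error of one character.

## 3. Alleviating the Learning Barrier

Exact lengths change the picture for all sources at once.

**Theorem 3.1** (Token Lengths Suffice). *Fix $q$, $w\ge1$ and $\varepsilon>0$. There are a constant $C$ and an efficient length-aware learner with the following guarantee. For every source, every MPE or BPE tokenizer with at most $V$ tokens, and every ID assignment, it uses*
$$O\big(V^{(w+1)/2}(n\log V)^C\big)$$
*documents and outputs a next-token model $Q$ with $\mathbb E\,L(Q)\le\mathrm{opt}_w(P)+\varepsilon$.*

*Proof.* See Appendices D and E.

The method has two stages. The first deals with tokenization bias: the probability of a token is not that of its characters, because it also involves the event that a boundary follows. The second fits a character model without finding the characters. Throughout, $r=w+1$ and $\gamma=\varepsilon/15$.

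### 3.1. Regrouping

Let $b=\lceil\log(2n)/\gamma\rceil$. Reading from left to right, group the tokens into *blocks*. A block closes as soon as it covers at least $b$ characters or the document ends. A length-aware learner can do this, and it knows the length $|u|$ of every block $u$.

By Lemma B.1, a run of consecutive tokens is determined by the string it spells. This has two consequences:

- Distinct blocks spell distinct strings.
- There are at most $K=q^bV=V(2n)^{O(1)}$ blocks, since each is a run of fewer than $b$ characters followed by one token.

Given a dictionary $\mathcal D$ of blocks, indexed by a subset of $[K]$, the *candidates* after $o$ characters are
$$\mathcal C(o)=\{u\in\mathcal D:\ o+|u|=n,\ \text{ or }\ |u|\ge b\text{ and }o+|u|<n\}.$$
Appendix E shows that ignoring the boundary event costs at most $\log n$ per block, and at most $2\gamma$ per character.

### 3.2. Length-Aware Tensor Algorithm

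Consider some past blocks of total length $o$, followed by a candidate $u$. Every position $i\le o+|u|$ lies in a known block $v(i)$, at a known offset $d(i)\in[n]$. For each pair $p,d\in[n]^r$ we keep a tensor $\theta_{p,d}\in\mathbb R^{K^r}$. The candidate receives the score
$$f_\theta(u\mid\text{past})=\sum_{p\in[o+|u|]^r,\ p_1>o}\theta_{p,\,(d(p_1),\dots,d(p_r))}\big[v(p_1),\dots,v(p_r)\big].\tag{1}$$
The model $Q_\theta$ draws each next block from the softmax of these scores over $\mathcal C(o)$. Its log-loss is convex in $\theta$.

Unrestricted tensors have $K^r$ parameters each. The tensors we need are short sums of products, because a block matters only through one of its characters. We therefore use a convex relaxation of product tensors that behaves as if it had about $K^{r/2}$ parameters.

**Lemma 3.2.** *For fixed $r\ge2$ and every $K\ge2$, there is a convex set $\mathcal K\subseteq[-1,1]^{K^r}$ such that:*

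1. *$\mathcal K$ contains $\varphi_1\otimes\dots\otimes\varphi_r$ for all $\varphi_1,\dots,\varphi_r\in[-1,1]^K$;*
2. *$\mathcal K$ is a projection of a set defined by a semidefinite constraint of size $K^{O(1)}$;*
3. *for $\nu\in(0,1/2]$, it has a $\nu$-cover in the maximum norm whose size has logarithm $O(\nu^{-4}K^{r/2}\log^3(K/\nu))$.*

*Proof.* See Appendix D.

Put $\Lambda=\log(2q/\gamma)$ and $B=q^r\Lambda$. Let $Q_0$ draw uniform IDs until their total length reaches $n$, counting unused IDs as length one.

**Algorithm 1** (Length-Aware Tensor Algorithm). The input is $2N$ ID sequences and the token lengths.

1. Cut all documents into blocks.
2. Let $\mathcal D$ be the set of blocks in the first $N$ documents.
3. Of the other $N$ documents, keep those whose blocks all lie in $\mathcal D$.
4. Minimize their total log-loss under $Q_\theta$, to within $\gamma nN$, subject to $\theta_{p,d}\in B\mathcal K$ for all $p,d$. Call the result $\hat\theta$.
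5. Return $Q=(1-\gamma)Q_{\hat\theta}+\gamma Q_0$.

## 4. Optimality

Lengths do not restore the logarithmic sample size of a character-level learner. The remaining cost in $V$ is the one that Algorithm 1 pays.

**Theorem 4.1.** *Fix $w\ge2$ and $\delta\in(0,1)$. Under Assumption 2, there are an $\varepsilon>0$ and a family of $w$-sparse sources over three characters, with word-level tokenizers and $n=O(\log V)$, such that the following holds. Every efficient length-aware learner that uses at most $V^{(w+1)/2-\delta}$ documents has expected loss at least $\mathrm{opt}_w(P)+\varepsilon$ for all large $V$ in the family.*

*Proof.* See Appendix F.

For $n=O(\log V)$, Theorem 3.1 uses $V^{(w+1)/2+o(1)}$ documents for every fixed $\varepsilon$. The two exponents therefore agree.

## 5. Conclusion

Under noisy parity assumptions, the statistical equivalence of tokenized and token-free LMs does not extend to efficient learning. Some failures on character-level rules then cannot be repaired by any efficient training procedure on token IDs. For sparse character models, token lengths are enough to make learning polynomial again, and the remaining exponent in the vocabulary size is $(w+1)/2$.

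The hard sources are artificial, and we do not claim that natural text behaves like them. We treat only deterministic tokenizers. Algorithm 1 has a large polynomial cost and is not meant for deployment. It does suggest an inexpensive experiment, which we have not run: encode the position of a token by its character offset as well as by its index.

## A. Related Work

**Theory of Tokenization.** The conversion of Phan et al. (2024) was developed further by Phan et al. (2025a), Vieira et al. (2025) and Hayase et al. (2025). Phan et al. (2025b) extend it to pairs of BPE vocabularies, and Snæbjarnarson et al. (2026) to transducers. Geh et al. (2024) prove that marginalizing over tokenizations is hard. These results concern inference with a given model and known spellings. Rajaraman et al. (2024) show that tokenization helps unigram models approach the entropy of Markov sources. Our lower bounds concern training and do not restrict the model class.

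**Tokenization and Spelling.** Itzhak and Levy (2022), Kaushal and Mahowald (2022), Cosma et al. (2025) and Sato and Sasano (2026) study how much spelling trained models acquire and where it comes from. Rabe et al. (2026) supply spelling through the embeddings. Theorem 2.3 shows, conditionally, that learning spelling implicitly cannot always replace supplying it.

**Related Algorithms and Lower Bounds.** Embedding noisy parity in a generative model goes back to Kearns et al. (1994) and Mossel and Roch (2005). There the secret is a parameter of the source. Here the source is public, and the ID assignment is the secret. Lower bounds from the symmetry of a training procedure appear in Ng (2004) and Abbe and Boix-Adserà (2022). Bangachev et al. (2024) survey sparse LPN and relate it to the dense problem.

Barak and Moitra (2016) introduced the use of sum-of-squares relaxations to learn tensors from about $K^{r/2}$ entries, and connected this threshold to random XOR formulas. The proof of Lemma 3.2 adapts the semirandom refutation method of Abascal et al. (2021), with the diagonal reweighting of Hsieh et al. (2022). We claim no novelty for these tools.

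## B. Supporting Results on Encodings and Losses

The first lemma is the two-sided form of the validity results in Appendices B and H of Phan et al. (2024).

**Lemma B.1.** *Every run of consecutive tokens in $\mathrm{encode}(x)$ is the encoding of the string that it spells.*

*Proof.* It suffices to show that cutting $x$ at a token boundary leaves the tokens on both sides unchanged. For MPE, the parse to the right restarts at that boundary. On the left, every chosen token still matches, and no new match appears. For BPE, no merge crosses a final boundary, so every pass acts separately on the two sides. With splitting at spaces, apply this within each piece. ∎

**Lemma B.2.** *Let a source have distinct words of total length $T$. Suppose that each word ends in a space, except possibly a final one-character word. Each of the following is a word-level tokenizer with at most $q+T$ tokens:*

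1. *MPE whose vocabulary consists of the alphabet and the words;*
2. *BPE with splitting at spaces, trained until no pair is left on a corpus with exactly these distinct words;*
3. *BPE without splitting that merges $(c,z)$ for every suffix $cz$ of a word, where $c$ is a character and $z$ is nonempty, in order of length.*

*Proof.* In 1, the only word that can match at the start of a word is that word itself, because a space occurs only at the end. In 2, each merge shortens the encoding of at least one distinct word, and training stops when every word is a single token. In 3, each word is absorbed from its right end. No merge crosses into the preceding word, because no left part ends in a space. ∎

**Lemma B.3.** *For $\gamma\in(0,1/2]$ there is a finite set of conditional tables, depending only on $q,w,\gamma$, with all entries at least $\gamma/(2q)$. For every source, some $w$-sparse model built from these tables has loss at most $\mathrm{opt}_w(P)+3\gamma$.*

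*Proof.* Take a model within $\gamma$ of the infimum. Replace each $R_i$ by $(1-\gamma)R_i+\gamma/q$. Round the result to a fixed finite grid of distributions, changing each entry by at most $\gamma/(2q)$. The loss per character rises by at most $-\log(1-\gamma)\le2\gamma$. ∎

**Proof of Proposition 2.2.** Use Lemma B.3 with $\gamma=\varepsilon/6$. At each position there are $O(n^w)$ choices of parents and table, all with bounded loss. For part 1, choose the empirically best one at each position. Hoeffding's inequality bounds the expected excess by $O(\sqrt{\log(2n)/N})$ with $N$ documents.

For part 2, a tokenizer together with its IDs can be described in $O(V(n+\log V))$ bits, since tokens longer than $n$ never occur. A rounded sparse model takes $O(n\log 2n)$ bits. Each such pair defines a distribution on ID sequences. On any $N$ documents, the uniform Bayesian mixture of these distributions has total log-loss at most that of any member plus the logarithm of their number. Output its predictive distribution at a uniformly random one of the $N$ steps. The expected excess per character is
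$$O\Big(\frac{V(n+\log V)+n\log 2n}{nN}\Big).\qquad∎$$

The last lemma turns indistinguishability into a bound on the loss.

**Lemma B.4.** *Let $\pi$ be a random permutation of $\mathcal V$. Encode $N+1$ independent documents and apply the same $\pi$ to all their tokens. Suppose that polynomial-size circuits have advantage $o(1)$ in distinguishing the result from $N+1$ independent draws from a distribution $U$. Suppose also that all probabilities of $U$ are at most $e^{-h}$, where $h\to\infty$. Then every efficient blind learner with $N$ documents has*
$$n\,\mathbb E L(Q)\ge(1-o(1))h.$$
*This remains true if the learner is given a label for each ID, provided that $\pi$ always preserves the labels of tokens.*

*Proof.* Given $N+1$ token sequences, draw a uniform $\iota$ and apply it. Train on the first $N$ sequences, supplying the labels according to $\iota$. Accept if the last sequence has $Q$-probability at least $e^{-h+\sqrt h}$.

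At most $e^{h-\sqrt h}$ sequences pass this test. Under $U$, it therefore accepts with probability at most $e^{-\sqrt h}$.

In the other case the learner sees the source under the assignment $\iota\circ\pi$. This assignment is uniform and independent of the documents, and the labels are correct for it. Hence a fresh document has log-loss above $h-\sqrt h$ with probability $1-o(1)$. Since log-loss is nonnegative, the claim follows. ∎

## C. Proof of Theorem 2.3

### C.1. The Hidden-Character Gadget

The alphabet is $\{\mathtt 0,\mathtt 1,\mathtt a,\mathtt b,\mathtt c,\mathtt{\_}\}$. Let $F(f)$ be the string $\mathtt{0101}\cdots$ of length $f$, and let $f_j=2k+2j$.

A *gadget* consists of $2k+1$ words and is determined by uniform $\alpha,\beta\in\mathbb F_2^k$. The middle word, number $k+1$, is $F(f_{k+1})\mathtt{a\_}$. For $j\le k$, word $j$ and its partner $\bar j=2k+2-j$ are as follows.

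| Case | Word $j$ | Word $\bar j$ |
|---|---|---|
| $\alpha_j=0$ | $F(f_j)\mathtt{a\_}$ | $F(f_{\bar j})\mathtt{a\_}$ |
| $\alpha_j=1,\ \beta_j=0$ | $F(f_j)\mathtt{b\_}$ | $F(f_{\bar j})\mathtt{b\_}$ |
| $\alpha_j=1,\ \beta_j=1$ | $F(f_j)\mathtt{cb\_}$ | $F(f_{\bar j}-1)\mathtt{c\_}$ |

All these words are distinct, and their total length is $O(k^2)$. The example in Section 2.2 has $k=1$. Define
$$o_j=1+\sum_{i<j}(f_i+2),\qquad \rho=o_{k+1}+2k.$$
We call the character at position $\rho$ the *readout*.

**Lemma C.1.** *A gadget has a fixed length $O(k^2)$, its readout is $\langle\alpha,\beta\rangle\bmod2$, and its distribution is 2-sparse.*

*Proof.* In the third case of the table, word $j$ gains one character and word $\bar j$ loses one. The total length is therefore fixed.

For $j\le k+1$, let $d_j=\sum_{i<j}\alpha_i\beta_i\in[0,k]$, summed over the integers. The middle word starts at $o_{k+1}+d_{k+1}$. So $\rho$ has index $2k-d_{k+1}$ in its alternating part, counting from zero. The character there is $d_{k+1}\bmod 2$.

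Call the first character after the alternating part of a word its *mark*. The mark of word $j\le k+1$ is at position $o_j+f_j+d_j$. For $j\le k$, word $\bar j$ starts at $o_{\bar j}+d_{j+1}$, so its mark is at $o_{\bar j}+f_{\bar j}+d_j$. Two facts follow:

- The mark of any word $j$ lies in the window $[o_j+f_j,\ o_j+f_j+k]$. These windows, restricted to the gadget, are fixed and disjoint.
- The distance $D_j$ between the marks of words $j$ and $\bar j$ does not depend on $\alpha,\beta$.

We now generate the gadget using two parents per position. It starts with $\mathtt 0$. By default, the previous character determines the next one:
$$\mathtt 0\to\mathtt 1,\qquad \mathtt 1\to\mathtt 0,\qquad \mathtt{\_}\to\mathtt 0,\qquad \mathtt a\to\mathtt{\_},\qquad \mathtt b\to\mathtt{\_}.$$
A $\mathtt c$ is followed by $\mathtt b$ before position $\rho$, and by a space after it. A *fresh mark* is $\mathtt a,\mathtt b,\mathtt c$ with probabilities $\frac12,\frac14,\frac14$, except that it is always $\mathtt a$ in the middle word. The default is overridden in three cases:

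1. At position $o_1+f_1$, write a fresh mark.
2. In the window of word $j$ with $2\le j\le k+1$, write a fresh mark if the character $f_j+1$ positions back is a space.
3. In the window of word $\bar j$, if the previous character is a digit and the character $D_j$ positions back is a letter, copy that letter.

Rules 2 and 3 fire at the intended marks. They fire nowhere else, because a position in the window is within $k$ of the mark and every alternating part is longer than $k$. In rule 2 there is thus only one space within reach. In rule 3 the only other letter within reach is the $\mathtt b$ of $\mathtt{cb}$, and at that moment the previous character is not a digit. ∎

For $s\in\mathbb F_2^k$, define a permutation $\pi_s$ of the vocabulary. For each $j$ with $s_j=1$, it swaps the second and third versions of word $j$, and likewise those of word $\bar j$. It fixes all other tokens.

Then $\pi_s$ maps the gadget for $(\alpha,\beta)$ to the gadget for $(\alpha,y)$, where $y=\beta+s$. The pair $(\alpha,y)$ is uniform and independent of $s$. The readout of the original gadget is
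$$\langle\alpha,y\rangle+\langle\alpha,s\rangle.\tag{2}$$
In both parts below, $s$ is uniform and $V=O(k^2)$ is the bound of Lemma B.2.

### C.2. Proof of Part 1

A document is one gadget followed by a copy of its readout, flipped with probability $\eta$. By Lemma C.1 this source is 2-sparse.

Given an LPN challenge with samples $(\alpha,z)$, turn each sample into a token sequence. Draw a uniform $y$, write the gadget for $(\alpha,y)$, and append the bit $\langle\alpha,y\rangle+z$. Apply one uniform $\iota$ to all sequences.

If $z=\langle\alpha,s\rangle+e$, then by (2) these are independent documents under the uniform assignment $\iota\circ\pi_s$. If $z$ is uniform, the last bit of a fresh sequence is independent of everything else, and it is predicted with probability at most $1/2$. Any non-negligible advantage would therefore contradict Assumption 1. ∎

### C.3. Proof of Part 2

Choose a constant $\eta<1/8$ with $H(4\eta)\le\varepsilon/2$. Set
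$$\lambda=k^{10},\qquad \ell=\lceil\log_2k\rceil,\qquad m=\ell k^{13}.$$
For large $k$ we have $m\le\lambda^{1.4}$. Fix a good matrix $G\in\mathbb F_2^{m\times\lambda}$ from Assumption 2 with $r=3$.

A document begins with $\lambda$ independent gadgets, whose readouts form a vector $\kappa\in\mathbb F_2^\lambda$. They are followed by the *payload*
$$G(\kappa+e')+e,$$
where $e'$ and $e$ have independent $\mathrm{Bernoulli}(\eta)$ entries. The payload is written in words of $\ell$ bits, each followed by a space. The gadgets occupy $O(k^{12})$ characters, so $n=(1+o(1))m$. The distinct payload words have total length $O(k\log k)$.

**A sparse model has small loss.** The gadgets are 2-sparse and have total entropy $O(k^{11})=o(n)$. The spaces of the payload are at fixed positions. Each payload bit equals the sum of at most three readouts, except with probability at most $4\eta$. The readouts are characters at fixed positions. Predicting their sum with confidence $1-4\eta$ costs at most $H(4\eta)$. Hence $\mathrm{opt}_3(P)\le\varepsilon$ for large $k$.

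**Efficient learners have large loss.** Apply $\pi_s$ to polynomially many documents. By (2), a gadget displaying $(\alpha,y)$ contributes to $\kappa+e'$ the coordinate
$$\langle\alpha,y\rangle+\big(\langle\alpha,s\rangle+e'\big).$$
By Assumption 1, we may replace all the parenthesized terms by independent uniform bits. The documents are then independent. Each payload has the form $G\tilde\kappa+e$, with $\tilde\kappa$ uniform and independent of the displayed gadgets.

By Assumption 2, we may now replace the payloads by uniform strings, one document at a time. The total advantage is negligible. In the resulting distribution, every sequence has probability at most $2^{-m}$. Lemma B.4 gives
$$\mathbb EL(Q)\ge(1-o(1))\,\frac{m\log2}{n}=\log2-o(1).\qquad∎$$

For Remark 1, note that $\pi_s$ only swaps fixed pairs of tokens whose lengths differ by one. Label both members of each pair by the smaller length, and every other token by its true length. These labels are preserved by $\pi_s$, so Lemma B.4 still applies.

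## D. Proof of Lemma 3.2

We use three published results.

- **Grothendieck's inequality.** The maximum of $\sum A_{ij}\langle a_i,b_j\rangle$ over unit vectors is at most twice its maximum over signs.
- **Matrix Khintchine** (Tropp, 2015, Theorem 4.1.1). For fixed $d_1\times d_2$ matrices $A_g$ and independent uniform signs $\xi_g$, we have $\mathbb E\|\sum\xi_gA_g\|\le\sqrt{2v\log(d_1+d_2)}$. Here $v=\max(\|\sum A_gA_g^\top\|,\|\sum A_g^\top A_g\|)$.
- **Covering by fat-shattering** (Alon et al., 1997, Lemma 3.5). A class of vectors in $[-1,1]^S$ *shatters* a set $E$ of coordinates with margin $\zeta$ if there are thresholds $t_e$ such that, for every sign pattern $\sigma$, some $T$ in the class has $\sigma_e(T_e-t_e)\ge\zeta$ for all $e\in E$. If no set of more than $d\ge1$ coordinates is shattered with margin $\nu/4$, the class has a $\nu$-cover in the maximum norm whose size has logarithm $O(d\log^2(S/\nu))$.

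**The Set.** Let $M=K^{\lfloor r/2\rfloor}$ and $Z=K^{r-2\lfloor r/2\rfloor}$. Then $Z\le M$ and $M\sqrt Z=K^{r/2}$. Group the $r$ indices of a tensor into a triple $(I,J,u)\in[M]\times[M]\times[Z]$.

Take variables $x_I,y_J,z_u$, each with square one. Consider the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most four that satisfy $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2$. Let $\mathcal K$ consist of the tensors
$$T_{IJu}=\tilde{\mathbb E}[x_Iy_Jz_u].$$
Property 2 holds by definition. Property 1 follows by taking expectations over independent signs with prescribed means. Under the form $\langle p,p'\rangle=\tilde{\mathbb E}[pp']$, every monomial of degree at most two is a unit vector. In particular, all moments lie in $[-1,1]$.

For property 3, fix a set $E$ of $m$ triples and independent uniform signs $\sigma_e$. We bound
$$\mathcal R=\mathbb E_\sigma\sup_{T\in\mathcal K}\sum_{e\in E}\sigma_eT_e .$$
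Let $\tau\ge1$ be an integer with $m\ge\tau Z$.

**Heavy Triples.** While some pair $(I,u)$ occurs in at least $\tau$ remaining triples, remove these triples as a group. There are at most $m/\tau$ groups. Their contribution is $\sum\sigma_e\langle x_Iz_u,y_J\rangle$, a bilinear form in at most $m/\tau+M$ unit vectors.

Apply Grothendieck's inequality, and then the sub-Gaussian maximal inequality over the $2^{m/\tau+M}$ sign patterns. The expected supremum is at most $2\sqrt{2m(m/\tau+M)}$. Treat the pairs $(J,u)$ in the same way. Together, the heavy triples contribute at most $6\sqrt{m(m/\tau+M)}$.

**Light Triples.** For each $u$, the remaining triples form a bipartite graph on the indices $I$ and $J$, with degrees below $\tau$. By König's edge-colouring theorem, it splits into at most $\tau$ matchings. Cut all these matchings into pieces of size at most
$$s=\lceil m/(\tau Z)\rceil\le2m/(\tau Z).$$
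There are at most $2\tau Z$ pieces. For a piece $g$, put $p_g=\sum_{e\in g}\sigma_ex_Iy_J$. By Cauchy–Schwarz, the light triples contribute at most
$$\sum_g\|p_g\|\le\sqrt{2\tau Z\,(m+\Phi)},\qquad \Phi=\sum_g\ \sum_{e\ne e'\in g}\sigma_e\sigma_{e'}\langle x_Ix_{I'},\,y_Jy_{J'}\rangle,\tag{3}$$
where $e=(I,J,u)$ and $e'=(I',J',u)$.

Let $A_g$ be the $M^2\times M^2$ matrix with entry $\sigma_e\sigma_{e'}$ in row $(I,I')$ and column $(J,J')$, for each $e\ne e'$ in $g$. Since $g$ is a matching, $A_g$ has at most one nonzero entry in each row and column. The matrices $A_g$ are independent and have mean zero. They have at most $W=ms$ nonzero entries in total.

Put $\bar d=W/M^2$. Let $\Delta_1$ be the diagonal matrix whose entry at a row is $\bar d$ plus the number of $A_g$ that are nonzero in that row. Define $\Delta_2$ in the same way for columns. Both have trace at most $2W$. With $X_g=\Delta_1^{-1/2}A_g\Delta_2^{-1/2}$, we obtain, for every $\tilde{\mathbb E}$,
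$$\Phi\le\Big\|\sum_gX_g\Big\|\sqrt{\operatorname{tr}\Delta_1\operatorname{tr}\Delta_2}\le2W\Big\|\sum_gX_g\Big\|.$$
The matrices $\sum X_gX_g^\top$ and $\sum X_g^\top X_g$ are diagonal, with entries at most $1/\bar d$. Symmetrization and matrix Khintchine give
$$\mathbb E\Big\|\sum_g X_g\Big\|\le2\sqrt{2\log(2M^2)/\bar d}.$$
Since $W\le2m^2/(\tau Z)$, it follows that
$$\mathbb E\sup\Phi\le8Mm\sqrt{\log(2M^2)/(\tau Z)}.$$

**Covering.** Combining the heavy bound with (3) and Jensen's inequality yields
$$\frac{\mathcal R}{m}\le6\sqrt{\frac1\tau+\frac Mm}+\sqrt{\frac{2\tau Z+16M\sqrt{\tau Z\log(2M^2)}}{m}}.$$
For $\zeta\in(0,1)$, take $\tau=\lceil(20/\zeta)^2\rceil$. As $Z\le M$, the right side is below $\zeta$ once
$$m\ge C_0\,\zeta^{-4}M\sqrt{Z\log 2M},$$
where $C_0$ is an absolute constant. This condition also ensures $m\ge\tau Z$.

A set shattered with margin $\zeta$ has $\mathcal R\ge\zeta m$. Such sets therefore have size $O(\zeta^{-4}K^{r/2}\sqrt{\log K})$. The covering result, with $\zeta=\nu/4$ and $S=K^r$, gives property 3. ∎

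## E. Proof of Theorem 3.1

Call a document *covered* if all its blocks lie in $\mathcal D$. Define $\ell_\theta(x)=-\log Q_\theta(\mathrm{ids}(x))$ for covered documents, and $\ell_\theta(x)=0$ otherwise. Until the last step, we condition on $\mathcal D$.

**Next-Token Probabilities.** Each block of a covered document is a candidate at its own offset. The set $\mathcal C(o)$ is prefix-free as a set of ID sequences. Indeed, a proper prefix of a block is shorter than $b$, so it is a candidate only if it ends the document. In that case the longer block does not fit.

Thus $Q_\theta(\mathrm{ids}(x))$ is the product of the softmax probabilities of the blocks of $x$. Next-token probabilities are ratios of sums over the candidates that extend the current partial block. If no candidate exists, the remaining mass is discarded.

**Approximation.** Let $R$ be the model of Lemma B.3. For each position $i$, list $i$ and then its parents, and pad the list with copies of $i$ to obtain $p^i\in[n]^r$. Write
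$$\log R_i(x_i\mid x_{S_i})=g_i(x_{p^i_1},\dots,x_{p^i_r}),\qquad |g_i|\le\Lambda.$$
Let $\varphi_{d,c}\in\{0,1\}^K$ indicate the blocks whose $d$-th character is $c$. Set
$$\theta^*_{p^i,d}=\sum_{c\in\mathcal A^r}g_i(c)\ \varphi_{d_1,c_1}\otimes\dots\otimes\varphi_{d_r,c_r},$$
and let all other tensors be zero. By convexity and property 1 of Lemma 3.2, these tensors lie in $B\mathcal K$. The learner does not know $\theta^*$, which serves only as a comparison.

By (1), $\exp f_{\theta^*}(u\mid\text{past})$ is the probability under $R$ that the characters of $u$ follow the characters of the past. Distinct candidates spell distinct strings. Those of any one length therefore have total weight at most one, and each softmax normalizer is at most $n$.

If $b<n$, a document has at most $2n/b$ blocks, and the normalizers cost at most $(2n/b)\log n\le2\gamma n$. If $b\ge n$, there is one block and all candidates have length $n$, so the normalizer is at most one. In both cases $\ell_{\theta^*}(x)\le-\log R(x)+2\gamma n$. Hence
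$$\mathbb E\,\ell_{\theta^*}(x)\le n\,(\mathrm{opt}_w(P)+5\gamma).\tag{4}$$

**Estimation.** A score is a sum of at most $n^r$ entries, each bounded by $B$. Therefore
$$0\le\ell_\theta\le\Gamma:=n(2n^rB+\log K).$$
Changing every entry by at most $B\nu$ changes $\ell_\theta$ by at most $2n^{r+1}B\nu$. For $\nu=\gamma/(2Bn^r)$, this is $\gamma n$.

Cover each of the $n^{2r}$ tensors using Lemma 3.2, with centres in the cube. The product cover $\mathcal N$ satisfies
$$\log|\mathcal N|=O\big(n^{2r}\nu^{-4}K^{r/2}\log^3(K/\nu)\big)=O\big(V^{r/2}(n\log V)^{O(1)}\big).$$
By Hoeffding's inequality and the maximal inequality, the expected largest difference between the empirical and true means of $\ell_\theta$ is at most
$$2\gamma n+\Gamma\sqrt{\log(2|\mathcal N|)/(2N)}.$$
This is at most $3\gamma n$ for some $N=O(V^{r/2}(n\log V)^C)$. Step 4 minimizes the empirical mean to within $\gamma n$. With (4), this gives
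$$\mathbb E\,\ell_{\hat\theta}(x)\le n\,(\mathrm{opt}_w(P)+12\gamma).$$

**Unseen Blocks.** Among $N+1$ independent documents, at most $K$ contain a block that occurs in none of the others. By symmetry, a fresh document is uncovered with probability at most $K/(N+1)$. Its loss under $Q$ is then at most $n\log V+\log(1/\gamma)$.

Since $r\ge2$, we may take $N\ge K\log(V/\gamma)/\gamma$ within the stated bound. Uncovered documents then contribute at most $\gamma n$. On covered documents, the mixture adds at most $-\log(1-\gamma)\le2\gamma$. Altogether,
$$\mathbb EL(Q)\le\mathrm{opt}_w(P)+15\gamma=\mathrm{opt}_w(P)+\varepsilon.$$

**Complexity Analysis.** Step 4 can be written in terms of the moments of the functionals $\tilde{\mathbb E}$. The objective is convex, with polynomially bounded range and Lipschitz constant. The feasible set is given by semidefinite constraints of polynomial size and lies in a cube. It contains a ball of inverse-polynomial radius about the origin, where the moment matrices are the identity. The ellipsoid method therefore reaches the required accuracy in polynomial time. ∎

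## F. Proof of Theorem 4.1

Let $r=w+1$, let $\ell\to\infty$, and put $g=\lceil\delta\ell/r\rceil$. A document has $r$ words. Word $i$ consists of an index $j_i\in\mathbb F_2^\ell$, a string $b_i\in\mathbb F_2^g$ and a space. All indices and $b_1,\dots,b_w$ are independent and uniform, and
$$b_r=b_1+\dots+b_w+e,$$
where $e$ has independent $\mathrm{Bernoulli}(1/4)$ entries.

This source is $w$-sparse and has $n=r(\ell+g+1)$. With $h=r(\ell+g)\log2$, its entropy is
$$n\cdot\mathrm{opt}_w(P)=h-g\,(\log2-H(1/4)).$$
Lemma B.2 allows $V=3+(\ell+g+1)2^{\ell+g}=2^{(1+\delta/r+o(1))\ell}$. Moreover,
$$(1+\delta/r)(r/2-\delta)<r/2-\delta/2.$$
So for large $\ell$, any $N\le V^{r/2-\delta}$ satisfies $N+1\le\lambda^{r/2-\delta/2}$, where $\lambda=2^\ell$.

Draw a uniform function $s:\mathbb F_2^\ell\to\mathbb F_2^g$. Let $\pi$ send the word $(j,b)$ to $(j,b+s(j))$ and fix all other tokens. This permutation preserves lengths. In a permuted document, the strings $y_i=b_i+s(j_i)$ for $i\le w$ are uniform and independent of the indices, $s$ and $e$. The last one is
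$$y_r=y_1+\dots+y_w+\big(s(j_1)+\dots+s(j_r)+e\big).$$

Across $N+1$ documents, the indices define a matrix $G$ with $\lambda$ columns, distributed as in Assumption 2. The $g$ coordinates of the parenthesized term form $g$ vectors of the form $Gs'+e'$, with independent secrets and noise.

Condition on indices for which $G$ is good, an event of probability $1-o(1)$. Replace the $g$ vectors by uniform ones, one at a time. The permuted documents are thus indistinguishable, with advantage $o(1)$, from independent uniform sequences of $r$ words.

Apply Lemma B.4 with the lengths as labels. It gives $n\,\mathbb EL(Q)\ge(1-o(1))h$, and therefore
$$\mathbb EL(Q)-\mathrm{opt}_w(P)\ge\frac gn\,(\log2-H(1/4))-o(1).$$
Since $g/n\to\delta/(r(r+\delta))$, the theorem holds with
$$\varepsilon=\frac{\delta\,(\log2-H(1/4))}{2r(r+\delta)}.\qquad∎$$
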